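# Distortion of the Haar-like Distance: A Sharp $A_2$ Theorem for Strictly Ultrametric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Haar-like distance of Gorman and Lladser arises from the DPCoA distance by writing a phylogenetic covariance matrix in a wavelet basis and discarding the off-diagonal entries. We ask how much this changes distances, and which feature of the tree decides it. Let $K$ be the largest factor by which averaging abundances within disjoint clades can inflate a squared DPCoA distance, and put $\theta=\sqrt K+\sqrt{K-1}$. For every rooted binary tree with non-negative branch lengths that are positive at the leaves, we show that the ratio of the two distances lies between $\theta^{-2}$ and $\theta^2$, and that their distortion lies between $\theta$ and $\theta^4$. All four bounds are optimal for every $K$, and $K-1$ can be estimated within a factor of two in linear time. With unit branch lengths, the distortion of a uniformly random tree with $n$ leaves has order $\sqrt n$ in probability, although almost all discarded entries vanish. We also bound the relative error of the Haar-like approximation of every eigenvalue. Finally, we find the best constants, over all discrete-time filtrations, in the upper and lower $L^2$ inequalities for the martingale square function with an $A_2$ weight.

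## 1. Introduction

Strictly ultrametric matrices occur in potential theory as inverses of diagonally dominant matrices [12], and in comparative biology as covariance matrices of a trait that evolves along a phylogeny [5]. In ecology they also measure differences between communities. An *environment* is a probability vector on the leaves of a phylogeny. If $S$ is the covariance matrix of the phylogeny, double principal coordinate analysis (DPCoA) [16] places two environments at distance
$$d(a,b):=\sqrt{(a-b)'S(a-b)}.$$

Gorman and Lladser [7] showed that, for most large trees, $S$ becomes sparse in the orthonormal basis $\{\varphi_v\}$ of Haar-like wavelets. This led them to keep only the diagonal.

**Definition 1.1** ([7]). Let $\lambda_v:=\varphi_v'S\varphi_v$. The *Haar-like distance* is
$$d_h(a,b):=\Big(\sum_v\lambda_v\,\langle\varphi_v,a-b\rangle^2\Big)^{1/2}.$$

Each term in this sum belongs to one split of the tree, which makes $d_h$ easy to interpret. The two distances coincide on the trace-balanced trees of [7], whose covariance matrices the wavelets diagonalize. They also gave almost identical embeddings of a microbial dataset. Later work extended the sparsification to $k$-regular trees [18], learned the weights from data [8], and obtained the wavelets as eigenvectors of an ultrametric Laplacian [13]. As far as we know, it has not been asked how far apart $d_h$ and $d$ can be on a given tree.

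We show that one number settles this question. To *smooth* an environment is to choose some disjoint clades and spread the mass of each evenly over its leaves. Smoothing two environments over the same clades never increases $d_h$, but it may increase $d$. Let $\kappa_0$ be the largest factor by which it can multiply $d^2$, and define
$$\theta(K):=\sqrt K+\sqrt{K-1},\qquad K\ge1.$$
For every binary tree with a strictly ultrametric covariance matrix, we prove that
$$\theta(\kappa_0)^{-2}\le\frac{d_h}{d}\le\theta(\kappa_0)^2,\qquad\qquad\theta(\kappa_0)\le\frac{\max\,(d_h/d)}{\min\,(d_h/d)}\le\theta(\kappa_0)^4.$$
None of these bounds can be improved for any value of $\kappa_0$. The size, height and branch lengths of the tree enter only through $\kappa_0$.

The closest earlier results come from harmonic analysis and correspond to diagonal $S$. In that case, the version of $\kappa_0$ for arbitrary vectors is Muckenhoupt's $A_2$ characteristic $K$ [14], and $d_h$ is the weighted norm of a square function. The idea of reading the $A_2$ condition as a bound on averaging operators, and deducing that the Haar system is a Riesz basis, appears in [20].

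For the dyadic filtration, the square function has upper and lower constants of order $K$ and $\sqrt K$, respectively [10, 17]. Bañuelos and Osękowski [1] gave the explicit values $8\sqrt2\,K$ and $\sqrt{160K}$, and smaller ones for continuous-path martingales. For arbitrary atomic filtrations both constants are $O(K)$ by [19, 11]. Domelevo, Ivanisvili, Petermichl, Treil and Volberg [4] showed that this order is then optimal for the lower inequality too. See [2] for recent work on weighted martingale square functions.

We go beyond these results in two ways. Our weight is a strictly ultrametric matrix, which may be fully dense. We also find the exact constant, which appears to be new even for scalar weights: over all discrete-time filtrations it is
$$\theta(K)^2=2K-1+2\sqrt{K(K-1)}$$
in both directions. As in [4], the proof passes through a Carleson embedding. We establish the embedding by a variant of the Bellman function method of [15].

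### 1.1. Paper organization

Section 2 introduces the smoothing constant and estimates it with two traversals of the tree. Section 3 proves the distortion bounds and their optimality. It also determines the order of the distortion of every tree with unit branch lengths. Section 4 treats eigenvalues, and Section 5 treats martingales. One computation is deferred to the Appendix.

### 1.2. Paper notation and terminology

Throughout, $T$ is an out-rooted bifurcating tree (ORB-tree) in the sense of [7], with leaf set $L$ and $n=|L|\ge2$. Its root $\circ$ has a single child $\varepsilon$. Every other internal vertex $v$ is called a *split* and has two children, $v0$ and $v1$. The set of splits is $J$. Unless stated otherwise, "vertex" excludes the root.

The edge above $v$ has length $\ell_v\ge0$, with $\ell_v>0$ if $v\in L$. We write $u\preceq v$ if $u$ equals or descends from $v$. An *antichain* is a set of pairwise incomparable vertices.

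The clade of $v$ is $L(v):=\{i\in L:i\preceq v\}$, with size $n_v$ and indicator vector $\mathbf 1_v$. For $v\in J$, put $\rho_{v0}:=n_{v0}/n_v$ and $\rho_{v1}:=n_{v1}/n_v$. For $x\in\mathbb R^L$, put $x_v:=\mathbf 1_v'x$. Let $\mathbb R^L_0:=\{x:x_\varepsilon=0\}$. This subspace consists of the multiples of differences of environments.

The covariance matrix of $T$ is $S:=\sum_v\ell_v\mathbf 1_v\mathbf 1_v'$. The matrices of this form are exactly the strictly ultrametric ones (see [7]). The Haar-like basis consists of $\varphi_\circ:=\mathbf 1_\varepsilon/\sqrt n$ and
$$\varphi_v:=\sqrt{\frac{n_{v0}n_{v1}}{n_v}}\Big(\frac{\mathbf 1_{v0}}{n_{v0}}-\frac{\mathbf 1_{v1}}{n_{v1}}\Big),\qquad v\in J.$$
We compare the positive definite forms
$$\mathcal E(x):=x'Sx=\sum_v\ell_vx_v^2,\qquad\mathcal H(x):=\sum_{v\in J\cup\{\circ\}}\lambda_v\langle\varphi_v,x\rangle^2.$$
Thus $d(a,b)^2=\mathcal E(a-b)$ and $d_h(a,b)^2=\mathcal H(a-b)$. We also set $\mathcal E_v(x):=\sum_{u\preceq v}\ell_ux_u^2$.

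For $p,q\ge0$, let $p\parallel q:=pq/(p+q)$, with $0\parallel0:=0$. Then
$$(p\parallel q)\,t^2=\min_{s\in\mathbb R}\big\{ps^2+q(t-s)^2\big\}.\tag{1.1}$$

## 2. Smoothing Constant of ORB-trees

In this section we express the effect of smoothing through two quantities attached to each vertex. At a leaf, set $R_v=r_v:=\ell_v$. At a split, set
$$R_v:=\ell_v+\rho_{v0}^2R_{v0}+\rho_{v1}^2R_{v1},\qquad r_v:=\ell_v+(r_{v0}\parallel r_{v1}).\tag{2.1}$$
Define the *excess* $e_v:=R_v-r_v$.

These have a statistical meaning. Suppose a Brownian trait is observed on $L(v)$ and its value at the parent of $v$ is to be estimated. Then $R_v$ is the error variance of the sample mean, and $r_v$ is that of the best linear unbiased estimator.

For $v\in J$ and $\xi=(\xi_0,\xi_1)\in\mathbb R^2$, put $\bar\xi:=\xi_0+\xi_1$ and
$$z_v(\xi):=\frac{r_{v0}\xi_0-r_{v1}\xi_1}{\sqrt{r_{v0}+r_{v1}}},\qquad y_v(\xi):=\sqrt{R_{v0}+R_{v1}}\,(\rho_{v1}\xi_0-\rho_{v0}\xi_1),\qquad\beta_v:=\frac{\rho_{v0}R_{v0}-\rho_{v1}R_{v1}}{\sqrt{R_{v0}+R_{v1}}}.$$
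Both $(\bar\xi,z_v)$ and $(\bar\xi,y_v)$ are coordinate systems on $\mathbb R^2$. Expanding squares gives
$$r_{v0}\xi_0^2+r_{v1}\xi_1^2=(r_v-\ell_v)\bar\xi^2+z_v(\xi)^2,\tag{2.2}$$
$$R_{v0}\xi_0^2+R_{v1}\xi_1^2=(R_v-\ell_v)\bar\xi^2+2\beta_v\bar\xi\,y_v(\xi)+y_v(\xi)^2.\tag{2.3}$$
For $x\in\mathbb R^L$, we write $z_v(x)$ and $y_v(x)$ for the values at $\xi=(x_{v0},x_{v1})$. The first identity below is the dual form of Felsenstein's decomposition into independent contrasts [5].

**Lemma 2.1.** *For every vertex $v$ and $x\in\mathbb R^L$,*
$$\mathcal E_v(x)=r_vx_v^2+\sum_{u\in J,\,u\preceq v}z_u(x)^2=R_vx_v^2+\sum_{u\in J,\,u\preceq v}\big\{y_u(x)^2+2\beta_ux_uy_u(x)\big\}.\tag{2.4}$$
*Moreover, $\lambda_\circ=nR_\varepsilon$, $\lambda_v=\frac{n_{v0}n_{v1}}{n_v}(R_{v0}+R_{v1})$ for $v\in J$, and*
$$\mathcal H(x)=R_\varepsilon x_\varepsilon^2+\sum_{v\in J}y_v(x)^2.\tag{2.5}$$

*Proof.* Since $\mathcal E_v(x)=\ell_vx_v^2+\mathcal E_{v0}(x)+\mathcal E_{v1}(x)$, (2.4) follows by induction from (2.2) and (2.3).

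If $x$ is constant on $L(v)$, then $y_u(x)=0$ for all splits $u\preceq v$, so $\mathcal E_v(x)=R_vx_v^2$. Applied to the wavelets, this gives the formulas for $\lambda_\circ$ and $\lambda_v$. Finally,
$$\langle\varphi_v,x\rangle=\sqrt{\frac{n_v}{n_{v0}n_{v1}}}\,(\rho_{v1}x_{v0}-\rho_{v0}x_{v1}),$$
so $\lambda_v\langle\varphi_v,x\rangle^2=y_v(x)^2$. ∎

Call $x$ *harmonic below $v$* if $z_u(x)=0$ for all splits $u\preceq v$. Given $x_v$, exactly one choice of $x$ on $L(v)$ is harmonic below $v$. It gives $\mathcal E_v$ its minimum value $r_vx_v^2$. In particular, $e_v\ge0$.

For an antichain $A$, let $P_Ax$ be the vector obtained by replacing $x$ with its average on each $L(u)$, $u\in A$.

**Definition 2.2.** The *smoothing constant* and the *distortion* of $T$ are
$$\kappa:=\max_A\max_{x\ne0}\frac{\mathcal E(P_Ax)}{\mathcal E(x)},\qquad\Gamma:=\frac{\max_{x\ne0}\sqrt{\mathcal H(x)/\mathcal E(x)}}{\min_{x\ne0}\sqrt{\mathcal H(x)/\mathcal E(x)}},$$
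where $x$ ranges over $\mathbb R^L$. When $x$ is restricted to $\mathbb R^L_0$, we denote them by $\kappa_0$ and $\Gamma_0$.

Clearly $1\le\kappa_0\le\kappa$ and $\Gamma_0\le\Gamma$. The restricted quantities concern environments. The unrestricted ones are needed for eigenvalues.

**Lemma 2.3.** *We have*
$$\kappa-1=\max_A\max_{x\ne0}\frac{\sum_{u\in A}e_ux_u^2}{\mathcal E(x)},\tag{2.6}$$
*and likewise for $\kappa_0$ with $x\in\mathbb R_0^L$. If $T^h$ is obtained from $T$ by adding $h$ to $\ell_\varepsilon$, then $\kappa(T^h)\to\kappa_0(T)$ as $h\to\infty$.*

*Proof.* Smoothing changes $x_v$ only when $v$ lies strictly below a member of $A$. Hence
$$\mathcal E(P_Ax)-\mathcal E(x)=\sum_{u\in A}\big\{R_ux_u^2-\mathcal E_u(x)\big\}\le\sum_{u\in A}e_ux_u^2,$$
with equality if $x$ is harmonic below each $u\in A$. Any $x$ can be made so without changing $x_\varepsilon$ or the $x_u$, $u\in A$, and without increasing $\mathcal E$. This proves both versions of (2.6).

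Passing to $T^h$ preserves the excesses and adds $hx_\varepsilon^2$ to $\mathcal E$. So $\kappa(T^h)$ is non-increasing in $h$ and is at least $\kappa_0(T)$. Choose unit maximizers in (2.6) along a sequence $h\to\infty$ for which $A$ is fixed and the maximizers converge to some $x$. If $x_\varepsilon\ne0$, the maxima tend to $0$. Otherwise their limit is at most $\sum_{u\in A}e_ux_u^2/\mathcal E(x)\le\kappa_0(T)-1$. ∎

### 2.1. Fast estimation algorithm

There may be exponentially many antichains, but single clades suffice up to a factor of two. Set $o_\varepsilon:=0$ and, for $v\in J$,
$$o_{v0}:=(o_v+\ell_v)\parallel r_{v1},\qquad o_{v1}:=(o_v+\ell_v)\parallel r_{v0}.\tag{2.7}$$
A postorder traversal computes (2.1), and a preorder traversal then computes (2.7). So $O(n)$ arithmetic operations give
$$\chi:=\max_v\frac{R_v-r_v}{r_v+o_v}.$$
Define $\chi_0$ in the same way, but starting from $o_\varepsilon:=\infty$, with $\infty\parallel r:=r$.

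**Theorem 2.4.** *We have $1+\chi\le\kappa\le1+2\chi$ and $1+\chi_0\le\kappa_0\le1+2\chi_0$. Also, $\kappa\le\max_vR_v/r_v$.*

*Proof.* Given $x_v$, the minimum of $\mathcal E(x)-\mathcal E_v(x)$ is $o_vx_v^2$. This is clear for $v=\varepsilon$. It passes from $v$ to $v0$ by minimizing $(o_v+\ell_v)(x_{v0}+x_{v1})^2+r_{v1}x_{v1}^2$ over $x_{v1}$, and similarly to $v1$. Writing $t_v:=r_v+o_v$, we conclude that
$$\frac1{t_v}=\max_{x\ne0}\frac{x_v^2}{\mathcal E(x)}=\mathbf 1_v'S^{-1}\mathbf 1_v.\tag{2.8}$$
Thus the maximum in (2.6) over one-element antichains equals $\chi$.

By [12], the inverse of a strictly ultrametric matrix has non-positive off-diagonal entries and positive row sums. For an antichain $A$, the matrix $G:=(\mathbf 1_u'S^{-1}\mathbf 1_v)_{u,v\in A}$ inherits both properties. So $2\operatorname{diag}(G)-G$ is diagonally dominant with positive diagonal, hence positive semidefinite.

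By (2.8), the Gram matrix of the vectors $\sqrt{t_u}\,S^{-1/2}\mathbf 1_u$, $u\in A$, therefore has norm at most $2$. Pairing these vectors with $S^{1/2}x$ gives $\sum_{u\in A}t_ux_u^2\le2\mathcal E(x)$, and so $\kappa\le1+2\chi$.

The bounds for $\kappa_0$ follow from Lemma 2.3, since $\chi(T^h)\to\chi_0(T)$. The last claim follows from (2.6) and $\sum_{u\in A}r_ux_u^2\le\mathcal E(x)$. ∎

If $S$ is diagonal, then every $o_v$ vanishes, and the theorem gives
$$\kappa=\max_v\frac{R_v}{r_v}=\max_v\Big(\frac1{n_v}\sum_{i\in L(v)}\ell_i\Big)\Big(\frac1{n_v}\sum_{i\in L(v)}\frac1{\ell_i}\Big).\tag{2.9}$$
This is the $A_2$ characteristic of the weight $(\ell_i)_{i\in L}$.

## 3. Distortion of the Haar-like Distance

In this section we prove the main result. By Lemma 2.1, the discarded off-diagonal entries contribute
$$\mathcal E(x)-\mathcal H(x)=2\sum_{v\in J}\beta_vx_vy_v(x).$$
Suppose that $\sum_{v\in J}\beta_v^2x_v^2\le B\,\mathcal E(x)$. By (2.5) and the Cauchy–Schwarz inequality, $E=\mathcal E(x)$ and $H=\mathcal H(x)$ then satisfy the hypothesis of the implication
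$$|E-H|\le2\sqrt{BEH}\quad\Longrightarrow\quad\theta(1+B)^{-2}E\le H\le\theta(1+B)^2E.\tag{3.1}$$
The implication follows by solving $|t-1/t|\le2\sqrt B$ for $t=\sqrt{H/E}$.

A single embedding therefore controls both directions. To prove it, we first turn (2.6) into an inequality at each split. Put $\eta:=\kappa-1$.

**Lemma 3.1.** *There are numbers $\tau_v\ge e_v$ such that $\tau_\varepsilon\le\eta r_\varepsilon$ and*
$$\tau_{v0}\xi_0^2+\tau_{v1}\xi_1^2\le\tau_v\bar\xi^2+\eta\,z_v(\xi)^2\qquad\text{for all }v\in J,\ \xi\in\mathbb R^2.\tag{3.2}$$

*Proof.* Define
$$\Psi_v(s):=\sup\Big\{\sum_{u\in A}e_ux_u^2-\eta\sum_{u\in J,\,u\preceq v}z_u(x)^2\Big\},$$
where $x\in\mathbb R^{L(v)}$ satisfies $x_v=s$, and $A$ is an antichain of vertices $u\preceq v$.

Taking $A=\{v\}$ and $x$ harmonic below $v$ shows that $\Psi_v(s)\ge e_vs^2\ge0$. By (2.6) and (2.4), $\Psi_\varepsilon(s)\le\eta r_\varepsilon s^2$. Joining admissible choices for the two children of a split gives
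$$\Psi_{v0}(\xi_0)+\Psi_{v1}(\xi_1)\le\Psi_v(\bar\xi)+\eta\,z_v(\xi)^2.$$
By induction from $\varepsilon$ downward, every $\Psi_v$ is finite. Since $\Psi_v(cs)=c^2\Psi_v(s)$ for $c\ne0$, we have $\Psi_v(s)=\tau_vs^2$ for all $s$, where $\tau_v:=\Psi_v(1)$. ∎

**Lemma 3.2.** *For every $x\in\mathbb R^L$,*
$$\sum_{v\in J}\beta_v^2x_v^2\le4\kappa(\kappa-1)\,\mathcal E(x).$$

*Proof.* Let $M:=2\kappa-1$ and $g_v:=(Me_v)\parallel\tau_v$. Fix $v\in J$. Put $s:=\tau_vx_v/(\tau_v+Me_v)$, or $s:=x_v$ if $\tau_v=0$. Since $e_v\le\tau_v$,
$$g_vx_v^2=Me_vs^2+\tau_v(x_v-s)^2,\qquad|s|\ge\frac{|x_v|}{1+M}=\frac{|x_v|}{2\kappa}.\tag{3.3}$$

Choose $\zeta\in\mathbb R^2$ with $\bar\zeta=s$ and $y_v(\zeta)=-\beta_vs$. Subtracting (2.2) from (2.3) gives
$$e_{v0}\zeta_0^2+e_{v1}\zeta_1^2=(e_v-\beta_v^2)s^2-z_v(\zeta)^2.$$
Now use (1.1) at the two children, with trial values $\zeta_0$ and $\zeta_1$, and apply (3.2) to $(x_{v0},x_{v1})-\zeta$. This gives
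$$g_{v0}x_{v0}^2+g_{v1}x_{v1}^2\le M(e_v-\beta_v^2)s^2-Mz_v(\zeta)^2+\tau_v(x_v-s)^2+\eta\big(z_v(x)-z_v(\zeta)\big)^2.$$
Since $M-\eta=\kappa>0$, we have $\max_t\{\eta(z-t)^2-Mt^2\}=M\eta z^2/\kappa$. Together with (3.3), this yields
$$g_{v0}x_{v0}^2+g_{v1}x_{v1}^2+\frac M{4\kappa^2}\beta_v^2x_v^2\le g_vx_v^2+\frac{M\eta}\kappa z_v(x)^2.$$

Sum over $v\in J$. The terms $g_vx_v^2$ telescope, and those at the leaves are non-negative. Also $g_\varepsilon\le\tau_\varepsilon\le\eta r_\varepsilon\le M\eta r_\varepsilon/\kappa$. Hence
$$\frac M{4\kappa^2}\sum_{v\in J}\beta_v^2x_v^2\le\frac{M\eta}\kappa\Big(r_\varepsilon x_\varepsilon^2+\sum_{v\in J}z_v(x)^2\Big)=\frac{M\eta}\kappa\,\mathcal E(x).\qquad∎$$

**Theorem 3.3.** *For every ORB-tree and all $x\in\mathbb R^L$,*
$$\theta(\kappa)^{-4}\mathcal E(x)\le\mathcal H(x)\le\theta(\kappa)^4\mathcal E(x),\qquad\text{and}\qquad\theta(\kappa)\le\Gamma\le\theta(\kappa)^4.$$
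*Likewise, for all environments $a$ and $b$,*
$$\theta(\kappa_0)^{-2}d(a,b)\le d_h(a,b)\le\theta(\kappa_0)^2d(a,b),\qquad\text{and}\qquad\theta(\kappa_0)\le\Gamma_0\le\theta(\kappa_0)^4.$$

*Proof.* Use (3.1) with $B=4\kappa(\kappa-1)$, for which
$$\theta(1+B)=2\kappa-1+2\sqrt{\kappa(\kappa-1)}=\theta(\kappa)^2.$$
This compares $\mathcal H$ with $\mathcal E$ and gives the upper bound on $\Gamma$. On $\mathbb R^L_0$, neither form depends on $\ell_\varepsilon$. Applying the comparison to $T^h$ and letting $h\to\infty$ therefore compares $d_h$ with $d$ and gives the upper bound on $\Gamma_0$.

For the lower bound on $\Gamma$, we may assume $\kappa>1$. Let $A$ and $x$ attain $\kappa$. Then $P_Ax$ and $x-P_Ax$ are non-zero. Rescale them to vectors $p$ and $q$ with $\mathcal E(p)=\mathcal E(q)=1$, and put $c:=p'Sq$.

The operator $P_A$ annihilates the wavelets at or below members of $A$ and fixes the others. So $p$ and $q$ involve disjoint sets of wavelets, and $\mathcal H(p+q)=\mathcal H(p-q)$. On the other hand, $\mathcal E(p\pm q)=2\pm2c$. Consequently,
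$$\Gamma^2\ge\frac{1+|c|}{1-|c|}=\theta\Big(\frac1{1-c^2}\Big)^2.$$
Completing the square gives $\mathcal E(x)\ge(1-c^2)\,\mathcal E(P_Ax)$. Hence $\kappa\le1/(1-c^2)$, and $\Gamma\ge\theta(\kappa)$. The same argument works in $\mathbb R^L_0$, which every $P_A$ preserves. ∎

Theorem 2.4 turns this into a criterion that can be checked in linear time.

**Corollary 3.4.** *We have $\theta(1+\chi_0)\le\Gamma_0\le\theta(1+2\chi_0)^4$. Hence the Haar-like and DPCoA distances are uniformly equivalent over a family of ORB-trees if and only if $\chi_0$ is bounded over the family.*

Theorem 3.3 also shows that $\kappa=1$ exactly when the wavelets diagonalize $S$. By [7], this happens exactly when $T$ is trace-balanced.

### 3.1. Optimality of the distortion bounds

Our examples are caterpillars, as are the filtrations used in [4]. The caterpillar with leaves $1,\dots,n$ has vertices $[k]$ with clades $\{1,\dots,k\}$. Here $[1]$ is leaf $1$, $[n]=\varepsilon$, and the children of $[k]$ are $[k-1]$ and leaf $k$.

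For $F\in C_c^\infty(0,1)$, define
$$x^F(k):=F(k/n)-F((k-1)/n).$$
Then $x^F\in\mathbb R_0^L$ and $x^F_{[k]}=F(k/n)$. Write $\dot F$ for the derivative of $F$. Hardy's inequality with its best constant [9, Theorem 330] says that, for $\alpha<1$,
$$\sup_{F\ne0}Q_\alpha(F)=\frac4{(1-\alpha)^2},\qquad\text{where }Q_\alpha(F):=\frac{\int F^2t^{\alpha-2}\,dt}{\int\dot F^2t^\alpha\,dt}.\tag{3.4}$$
Because $Q_\alpha$ is invariant under dilations, near-extremal functions can be supported arbitrarily close to $0$.

**Theorem 3.5.** *Let $K>1$.*

1. *There is a sequence of ORB-trees with $\kappa_0\le\kappa\le K$ along which the maximum and minimum of $d_h/d$ tend to $\theta(K)^2$ and $\theta(K)^{-2}$. In particular, $\Gamma_0$ and $\Gamma$ tend to $\theta(K)^4$.*
2. *There is an ORB-tree with $\kappa=K$ and $\Gamma=\theta(K)$, and one with $\kappa_0=K$ and $\Gamma_0=\theta(K)$.*

*Proof.* (1) Let $\alpha=\pm\sqrt{1-1/K}$, so that $\theta(K)^2=(1+|\alpha|)/(1-|\alpha|)$. In the caterpillar, give leaf $k$ the length
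$$\ell_k:=(1+\alpha)\,n\int_{(k-1)/n}^{k/n}t^\alpha\,dt,$$
and give all other edges length zero. The mean of $\ell_1,\dots,\ell_k$ is $(k/n)^\alpha$. By Jensen's inequality, the mean of their reciprocals is at most $K(k/n)^{-\alpha}$. So $\kappa\le K$ by (2.9).

For $x=x^F$,
$$y_{[k]}(x)^2=(R_{[k-1]}+\ell_k)\big(x(k)-x_{[k]}/k\big)^2,$$
and $R_{[k-1]}=O(1/n)$ when $k/n$ is bounded away from $0$. Riemann sums and an integration by parts give
$$\lim_{n\to\infty}\frac{\mathcal H(x^F)}{\mathcal E(x^F)}=\frac{\int(\dot F-F/t)^2t^\alpha\,dt}{\int\dot F^2t^\alpha\,dt}=1+\alpha\,Q_\alpha(F).$$
By (3.4), this can be made arbitrarily close to $(1+\alpha)^2/(1-\alpha)^2=\theta(K)^{\pm4}$.

Now hang the two caterpillars, one for each sign of $\alpha$, from a common split with a root edge of length zero. Over the new clade, the leaf lengths have mean $1$ and their reciprocals have mean at most $K$. So $\kappa\le K$ still holds. Extending the test vectors by zero changes neither $\mathcal E$ nor $\mathcal H$. Together with Theorem 3.3, this proves (1).

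(2) Give all non-pendant edges length zero. For $\kappa$, take two leaves with lengths $1$ and $t\ge1$. For $\kappa_0$, keep these as siblings and add a third leaf of length $1$.

In each case the relevant space is spanned by two wavelets. Let $c$ be the cosine between them in the inner product given by $S$. Apart from zero and the identity, the only smoothing is the projection onto one wavelet along the other. So the smoothing constant is $1/(1-c^2)$, while the squared distortion is $(1+|c|)/(1-|c|)$.

In the two cases, $|c|$ equals $(t-1)/(t+1)$ and $(t-1)/\sqrt{(t+1)(t+5)}$. Each expression takes every value in $[0,1)$. ∎

### 3.2. Distortion of large random ORB-trees with unit branch lengths

For unit branch lengths, the order of the distortion can be read from the shape of the tree. Let $m(T)$ be the largest $m$ for which there are vertices $v_1,\dots,v_m$, each a child of the previous one, with $n_{v_m}>n_{v_1}/2$.

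**Theorem 3.6.** *If all branch lengths equal $1$, then*
$$m(T)/32\le\Gamma_0\le\Gamma\le8\,m(T).$$

*Proof.* Write $m:=m(T)$ and $\bar R:=\max_vR_v$. We have $R_v=\sum_{u\preceq v}(n_u/n_v)^2$. The vertices $u\preceq v$ with $n_u>n_v/2$ form a path with at most $m$ vertices. The maximal remaining vertices satisfy $\sum(n_u/n_v)^2\le1/2$. Hence $\bar R\le m+\bar R/2$, that is, $\bar R\le2m$.

By the Cauchy–Schwarz inequality, $\beta_v^2\le R_v-1\le2m-1$. Since $\mathcal E(x)=\sum_vx_v^2$, we may use (3.1) with $B=2m-1$. This gives $\Gamma\le\theta(2m)^2\le8m$.

For the lower bound, assume $m\ge2$ and take a path $v_1,\dots,v_m$ as in the definition. We use two vectors in $\mathbb R^L_0$ supported on $L(v_1)$.

The first has masses $1$ and $-1$ on the two children of $v_1$ and is harmonic below each. Induction in (2.1) shows that $r_v\le2$ for all $v$, so $\mathcal E\le4$. Meanwhile $\mathcal H\ge y_{v_1}^2\ge1+R_{v_2}\ge m/4$. Thus $\mathcal H/\mathcal E\ge m/16$.

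The second has $x_{v_j}=(j-1)n_{v_j}/n_{v_1}$ and is constant on $L(v_m)$ and on each $L(v_j)\setminus L(v_{j+1})$. For $j<m$, we have $y_{v_j}^2\le2\bar R\,(n_{v_{j+1}}/n_{v_1})^2\le4m$, and all other $y_v$ vanish. So
$$\mathcal H\le4m(m-1),\qquad\mathcal E\ge\frac14\sum_{j=1}^m(j-1)^2=\frac{m(m-1)(2m-1)}{24}.$$
Thus $\mathcal E/\mathcal H\ge(2m-1)/96\ge m/64$. The two vectors together give $\Gamma_0\ge m/32$. ∎

**Corollary 3.7.** *Let $\mathbb T$ be a uniformly random (Catalan) ORB-tree with $n$ leaves and unit branch lengths. There is an absolute constant $C$ such that, for all $s\in(0,1)$,*
$$\mathbb P\big(s\sqrt n\le\Gamma_0\le\sqrt n/s\big)\ge1-Cs.$$

*Proof.* The height of $\mathbb T$ bounds $m(\mathbb T)$ and has mean $O(\sqrt n)$ [6]. Markov's inequality controls the upper tail.

By the asymptotics of the Catalan numbers, the smaller side of the top split of a uniform tree with $N$ leaves has size $k$ with probability $O(k^{-3/2})$, uniformly in $N$. Its mean size is therefore $O(\sqrt N)$. Given their sizes, both sides are again uniform.

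Follow the larger child from $\varepsilon$ for $j$ steps, stopping if a leaf is reached. The expected number of leaves left behind is $O(j\sqrt n)$. If fewer than $n/2$ are left behind, then $m(\mathbb T)>j$. Hence $\mathbb P(m(\mathbb T)\le j)=O(j/\sqrt n)$, and Theorem 3.6 finishes the proof. ∎

With high probability, all but a vanishing fraction of the entries of the transformed covariance matrix of $\mathbb T$ are zero [7]. Sparsity alone therefore does not make $d_h$ close to $d$. By contrast, Yule trees have logarithmic height [3], so with unit lengths their distortion is $O(\log n)$ in probability.

## 4. Spectrum Approximation in Arbitrary ORB-trees

In [7], the distance from each $\lambda_v$ to the nearest eigenvalue of $S$ is bounded. Predicting from $T$ how well the sorted $\lambda_v$ match the sorted spectrum is left open there. In this section we give such a prediction. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $S$, and let $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$ be the $\lambda_v$ in decreasing order.

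**Theorem 4.1.** *For every ORB-tree and every $j$,*
$$\theta(\kappa)^{-4}\le\frac{\sigma_j}{\lambda_{(j)}}\le\theta(\kappa)^4.$$
*For each $K>1$, the supremum of $\sigma_j/\lambda_{(j)}$ over all $j$ and all ORB-trees with $\kappa\le K$ equals $\theta(K)^4$.*

*Proof.* The matrix of $\mathcal H$ has eigenvalues $\lambda_v$. So the inequalities follow from Theorem 3.3 and the Courant–Fischer theorem.

For optimality, choose $q>0$ with $K=(1+q)^2/(1+2q)$, so that $\theta(K)^2=1+2q$. In the caterpillar, give leaves $2,\dots,n$ length $1$, and set
$$\ell_{[1]}:=1+\frac{q(q+1)}{q+2},\qquad\ell_{[k]}:=\frac{q(q+1)}{k(k+q+1)}\quad(1<k<n),\qquad\ell_{[n]}:=\frac qn.\tag{4.1}$$
The Appendix shows that $\kappa\le K$ and $R_{[k]}\le(1+q)^2/k$. By Lemma 2.1, $\lambda_{[k]}\le1+(1+q)^2/k$ for $k\ge2$. Hence $\lambda_{(j)}\le1+(1+q)^2/j$ for $2\le j\le n$.

On the other hand,
$$\lim_{n\to\infty}\frac{\mathcal E(x^F)}{\|x^F\|_2^2}=1+q(q+1)\,Q_0(F).$$
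Fix $j$, and choose $j$ functions with disjoint supports for which $Q_0$ is arbitrarily close to $4$. For large $n$, the corresponding vectors are orthogonal both in the usual inner product and in the one given by $S$. It follows that
$$\liminf_{n\to\infty}\sigma_j\ge1+4q(q+1)=\theta(K)^4.$$
Letting $j\to\infty$ completes the proof. ∎

By Theorem 2.4, every eigenvalue is approximated with relative error $O(\sqrt\chi)$ as $\chi\to0$, uniformly in $n$.

We do not know whether the lower bound in Theorem 4.1 is optimal. We also have not evaluated $\chi$ on the Greengenes tree, and a worst-case bound need not account for all the accuracy observed there in [7].

## 5. Best Constants for Weighted Martingale Square Functions

When $S$ is diagonal, the argument of Section 3 simplifies and no longer needs a binary tree. We carry it out here for a general filtration.

Let $(\mathcal F_j)_{j\ge0}$ be a filtration that generates the $\sigma$-algebra of a probability space, with conditional expectations $\mathbb E_j$. A *weight* is a random variable $w>0$ such that $w$ and $1/w$ are integrable. Put
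$$[w]_{A_2}:=\sup_j\|\mathbb E_jw\cdot\mathbb E_jw^{-1}\|_\infty,\qquad\|f\|_w^2:=\mathbb E(f^2w).$$
For $f\in L^2(w)\subset L^1$, let $f_j:=\mathbb E_jf$ and
$$\mathcal Sf:=\Big(f_0^2+\sum_{j\ge0}(f_{j+1}-f_j)^2\Big)^{1/2}.$$

**Theorem 5.1.** *If $[w]_{A_2}\le K$, then for all $f\in L^2(w)$,*
$$\theta(K)^{-2}\|f\|_w\le\|\mathcal Sf\|_w\le\theta(K)^2\|f\|_w.$$
*For every $K\ge1$, both constants are the best that hold for all filtrations, even on finite probability spaces.*

*Proof.* We may assume $K>1$, since the case $K=1$ follows by a limit. Put
$$p_j:=\mathbb E_jw,\qquad q_j:=\mathbb E_jw^{-1},\qquad g_j:=\mathbb E_j(1/p_{j+1})-1/p_j\ge0.$$
Then $1\le p_jq_j\le K$.

Suppose first that $f$ is bounded and $\mathcal F_N$-measurable. Then
$$\|f\|_w^2-\|\mathcal Sf\|_w^2=2\sum_{j<N}\mathbb E\big[f_j(f_{j+1}-f_j)(p_{j+1}-p_j)\big].$$
We have $\mathbb E_j[(p_{j+1}-p_j)^2/p_{j+1}]=p_j^2g_j$. So the Cauchy–Schwarz inequality gives
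$$\big|\|f\|_w^2-\|\mathcal Sf\|_w^2\big|\le2\|\mathcal Sf\|_w\Big(\sum_{j<N}\mathbb E[f_j^2p_j^2g_j]\Big)^{1/2}.\tag{5.1}$$

Let $\gamma:=K/(K-1)$ and $c_j:=q_j+\gamma(q_j-1/p_j)$. Then
$$1/p_j\le c_j\le2q_j\le2K/p_j,\qquad\mathbb E_jc_{j+1}=c_j-\gamma g_j.$$
By the conditional Cauchy–Schwarz inequality,
$$\mathbb E_j\frac{f_{j+1}^2}{c_{j+1}}\ge\frac{f_j^2}{c_j-\gamma g_j}\ge\frac{f_j^2}{c_j}+\frac{\gamma g_jf_j^2}{c_j^2}\ge\frac{f_j^2}{c_j}+\frac{f_j^2p_j^2g_j}{4K(K-1)}.$$
Take expectations, which are finite because $1/c_j\le p_j$, and sum over $j<N$. Since $\mathbb E(f_N^2/c_N)\le\|f\|_w^2$, the sum in (5.1) is at most $4K(K-1)\|f\|_w^2$. Now (3.1) gives both inequalities.

Such functions $f$ are dense in $L^2(w)$, and convergence in $L^2(w)$ implies convergence in $L^1$. The upper inequality extends to all $f$ by Fatou's lemma. The lower one then extends because $|\mathcal Sf-\mathcal S\tilde f|\le\mathcal S(f-\tilde f)$.

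For optimality, take either caterpillar from the proof of Theorem 3.5(1), with the uniform probability on its leaves and $w(k):=\ell_k$. Then $[w]_{A_2}\le K$ for the filtration in which $\mathcal F_j$, $j<n$, has as atoms $\{1,\dots,n-j\}$ and the remaining singletons. The martingale differences of $x$ are the vectors $\langle\varphi_v,x\rangle\varphi_v$. Hence $\|x\|_w^2=\mathcal E(x)/n$ and $\|\mathcal Sx\|_w^2=\mathcal H(x)/n$, and their ratio comes arbitrarily close to $\theta(K)^{\pm4}$. ∎

Since $\theta(K)^2<4K$, this also improves the dyadic upper constant $8\sqrt2\,K$ of [1]. We do not claim optimality for that particular filtration.

## Appendix A. Smoothing constant of the caterpillar in (4.1)

Put $\pi_k:=k/(k+q)$ and $\Pi_k:=\pi_1+\dots+\pi_k$. Downward induction in (2.7) gives
$$\ell_{[k]}+o_{[k]}=\frac qk,\qquad o_{[k-1]}=1-\pi_k\qquad(2\le k\le n).$$
Let $t_k:=r_{[k]}+o_{[k]}$ and $N_k:=k^2(R_{[k]}+o_{[k]})$. Then $t_1=N_1=1+q$. For $k\ge2$, (2.1) gives
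$$t_k=\frac1{\pi_k}-\frac1{t_{k-1}+\pi_k},\qquad\text{that is,}\qquad\frac1{t_k}=\pi_k+\frac{\pi_k^2}{t_{k-1}},$$
and
$$N_k=N_{k-1}+1+qk-(k-1)^2(1-\pi_k)=N_{k-1}+(1+q)^2\pi_k.$$
Thus $N_k=(1+q)^2\Pi_k$. In particular, $R_{[k]}\le(1+q)^2/k$.

An antichain in a caterpillar contains at most one split, and leaves have zero excess. So by (2.6) and (2.8),
$$\kappa=1+\chi=\max_k\frac{N_k}{k^2t_k}.$$
To prove $\kappa\le K$, it therefore suffices to show that $(1+2q)\Pi_k/t_k\le k^2$.

For $k=1$, this reads $1+2q\le(1+q)^2$. For $k\ge2$, put $s:=\Pi_{k-1}/\pi_k$. The $\pi_j$ increase and lie in $[1/(1+q),1)$, so
$$\frac{k-1}{1+2q}\le s\le k-1.$$
The induction hypothesis gives
$$(1+2q)\frac{\Pi_k}{t_k}\le\pi_k^2\,(s+1)\Big(1+2q+\frac{(k-1)^2}s\Big).$$
The right-hand side is convex in $s$ and equals $\pi_k^2\,k(k+2q)$ at both ends of the interval above. It is therefore at most $\pi_k^2(k+q)^2=k^2$, as required.
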